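# Dynamic Potential Games with Finite-State Constraints: Undecidability and the Limits of the Control Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic potential game, one function records the gain of every unilateral deviation. Such games are expected to be easy to recognize and to reduce to a single optimal control problem, even under constraints. We examine both expectations for deterministic discounted games with bounded utilities and open-loop strategies. *i)* If the constraints always let the players become idle one at a time, a potential exists exactly when an explicit stagewise identity holds. The game then reduces to a control problem on its own state. *ii)* Our main result is a dichotomy for finite-state constraints, which are nonconvex in general. Either the unconstrained game has a potential, or no algorithm can distinguish the constraints under which it reduces to a finite-memory control problem from those under which it has no potential, even within a fixed positive error. *iii)* Every finite game with rational data becomes a finite potential game, with the same equilibrium outcomes, after adding constrained messages that do not affect payoffs. If the original game had no potential, the new potential cannot be Borel measurable and cannot be the objective of a control problem.

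## I. Introduction

Users of a communication network plan their transmissions over time, and their plans are restricted by batteries, link capacities and access protocols. Dynamic games with constraints model this situation. Their equilibria are hard to compute, because each player solves a control problem whose objective and feasible set depend on the other players.

A *dynamic potential game* (DPG) offers a shortcut. If one function records every player's gain from every feasible deviation, its maximizers are equilibria. If this function is also a discounted sum of stage rewards, maximizing it is a multivariate optimal control problem (MOCP).

The approach goes back to Dechert [3], Slade [4], and Monderer and Shapley [2]; see also [5]. Zazo, Valcarcel Macua, Sánchez-Fernández and Zazo [1] introduced state and action constraints and proposed conditions on the stage utilities for obtaining an MOCP. Further conditions on stage utilities under constraints appear in [6], [7], and static potentials on a shared feasible set are studied in [8]. Guo and Zhang [9] characterize DPG on product sets of policies, and [10] develops approximate potentials.

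A constraint removes deviations, so it can create a potential that the unconstrained game lacks. This raises two questions about the program of [1]. Is there a verifiable condition that is necessary as well as sufficient? And does every constrained DPG reduce to an MOCP?

We first answer both questions positively when the players can always become idle, one at a time (Theorem 1). This covers the network flow and multiple access models of [1], and it needs neither smoothness nor convexity.

The main contribution is a negative answer to the first question for constraints described by finite automata (Theorem 2). The answer does not depend on specially chosen utilities. For *every* unconstrained game with bounded utilities that is not already a DPG, it is undecidable which of these constraints make it one. The same holds if we ask for a bounded potential, a sufficiently accurate approximate potential, or an MOCP with finite memory. Private automata and one shared collision constraint suffice, although either ingredient alone falls under Theorem 1. The result includes games with finitely many states and actions, whose control problems are routine. For those games the finite-horizon version is PSPACE-complete.

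The last contribution answers the second question negatively (Theorem 3). Every finite game with rational data has a finite extension that is a DPG and has the same equilibrium outcomes. Thus the mere existence of a potential places no restriction on the equilibria of a constrained game. The potential in this theorem is obtained from the axiom of choice, and it is necessarily non-Borel when the original game is not a DPG.

Several ideas are borrowed. Theorem 1 uses the telescoping argument of reward shaping [13]. Theorem 2 uses Kari's theorem on cellular automata [11] and the periodic-orbit obstruction familiar from Livšic [12]. Theorem 3 uses carries in a rational base [14]. Auxiliary variables have been used to design potential games in [15], and ergodic obstructions to measurability appear in game theory in [16].

**Outline:** Sec. II gives the model and Sec. III reviews cycle conditions. Sections IV–VI prove the three theorems. Sec. VII applies the first two to power control, and Sec. VIII concludes.

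## II. Problem Setting

There are $Q\ge2$ players, a state set $\mathcal X$, and action sets $\mathcal U^i$ with product $\mathcal U$. At state $x$ the admissible joint actions form a set $D(x)\subseteq\mathcal U$, for instance $\{u:g(x,u)\le0\}$. An admissible action leads to the state $f(x,u)\in\mathcal X$. Nonstationary games are included by making time part of the state.

A *plan* of player $i$ is a sequence $(u^i_t)_{t\ge0}$, and a *profile* $\mathbf u$ consists of one plan per player. Given $x_0$, a profile is *feasible* if $u_t\in D(x_t)$ for all $t$, where $x_{t+1}=f(x_t,u_t)$. On the set $\mathcal F$ of feasible profiles the payoffs are

$$J^i(\mathbf u)=\sum_{t=0}^\infty\beta^t\pi^i(x_t,u_t),\qquad 0<\beta<1 .$$

**Assumption 1.** The utilities $\pi^i$ are bounded and $\mathcal F$ is nonempty.

This assumption holds throughout. The game is *unconstrained* if $D(x)=\mathcal U$ for all $x$. It is *finite* if $\mathcal X$ and $\mathcal U$ are finite and $\beta$ and the utilities are rational. Finite games are given by explicit tables.

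**Definition 1.** A *move* of player $i$ is a pair $\mathbf u\to\mathbf v$ of feasible profiles that differ at most in the plan of $i$. Its *gain* is $J^i(\mathbf v)-J^i(\mathbf u)$. A feasible profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if no move from it gains more than $\varepsilon\ge0$. It is an NE if this holds with $\varepsilon=0$.

**Definition 2.** A function $P:\mathcal F\to\mathbb R$ is an *$\alpha$-potential* if $P(\mathbf v)-P(\mathbf u)$ is within $\alpha$ of the gain of every move $\mathbf u\to\mathbf v$. It is a *potential* if this holds with $\alpha=0$. A game with a potential is a *DPG*.

**Definition 3.** An *equivalent MOCP* consists of a system $z_{t+1}=F(z_t,u_t)$, with $z_0$ given, and a bounded reward $\Pi$ such that

$$\sum_{t=0}^\infty\beta^t\,\Pi(z_t,u_t)$$

is a potential. It is *on the original state* if $z_t=x_t$. It has *finite memory* if $z_t$ consists of the state of a finite automaton that reads the actions and of finitely many copies of the system $f$, whose inputs and starting times the automaton supplies. For a finite game, this means that $z_t$ ranges over a finite set.

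Every maximizer over $\mathcal F$ of an equivalent MOCP is an NE. The definition of a DPG in [1] builds in a stage reward on the original state, whereas Definition 2 is the strategic one of [2], [9]. Note that we evaluate each profile along its own state trajectory.

A *finite-state constraint* $\mathcal C$ is a deterministic automaton with finitely many states and finitely many transitions, labelled by joint actions. It admits the profiles that it can read forever. We write $\mathcal G|\mathcal C$ for the game $\mathcal G$ restricted to these profiles, with the automaton adjoined to the state.

A *private* finite-state constraint is such an automaton that reads the actions of one player only. A *collision constraint* designates one action for each of two players and forbids their simultaneous use from a given time on.

## III. Overview of Cycle Conditions

A *cycle* is a finite sequence of consecutive moves that returns to its first profile. Its *sum* is the sum of its gains. It is an *improvement cycle* if all its gains are positive. A *rectangle* is a cycle of four moves made alternately by two players.

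**Lemma 1.**

1. A game is a DPG if and only if every cycle has sum zero.
2. An unconstrained game is a DPG if and only if every rectangle has sum zero.
3. A game with a cycle of $n$ moves and sum greater than $n\alpha$ has no $\alpha$-potential.

*Proof.* The increments of any function add up to zero around a cycle. This gives part 3 and necessity in part 1. For sufficiency, choose one profile in each connected component of the graph of moves, and define $P$ by adding gains along paths from it. This step uses the axiom of choice. Part 2 is [2, Theorem 2.8]. ∎

For finite games, some of these conditions reduce to linear algebra.

**Lemma 2.** For a finite game:

1. One can find an equivalent MOCP on the original state, or decide that none exists, in polynomial time.
2. Given players $i_1,\dots,i_n$, one can decide whether all cycles with this sequence of movers have sum zero.

Hence the finite games with an equivalent finite-memory MOCP form a recursively enumerable (r.e.) set, and so do the finite games that are not DPG.

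*Proof.* Consider a finite rooted directed graph with arc weights $r$, and delete the nodes and arcs that lie on no infinite path from the root. All infinite paths from the root have discounted weight zero if and only if some function $W$ satisfies

$$W(\mathrm{root})=0,\qquad W(a)=r(e)+\beta W(b)\quad\text{for every arc }e:a\to b. \tag{1}$$

Sufficiency follows by telescoping. For necessity, two infinite paths from a node can be given the same prefix from the root. They therefore have the same weight, which we take as $W$.

For part 1, give player $i$ the graph on $\mathcal X^2$ with root $(x_0,x_0)$. It has an arc $(x,y)\to(f(x,u),f(y,v))$ whenever $u\in D(x)$, $v\in D(y)$ and $u^{-i}=v^{-i}$. The weight of this arc is

$$(\pi^i-\Pi)(x,u)-(\pi^i-\Pi)(y,v).$$

Infinite paths from the root are the moves of $i$. The systems (1) for all players are jointly linear in $\Pi$ and the functions $W$, and they have polynomial size.

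For part 2, use the graph on $\mathcal X^n$. Its arcs are the $n$-tuples of admissible actions in which cyclically consecutive entries differ at most for the prescribed mover. The weight is the sum of the movers' stage gains.

The last claim follows by enumerating finite memories to adjoin to the state, and by enumerating sequences of movers. ∎

## IV. Constraints That Let the Players Yield: An Exact Test

**Definition 4.** The players *can yield* if each $\mathcal U^i$ contains an idle action $0$ with the following property. At every state $x$ we have $0\in D(x)$, and every nonzero $u\in D(x)$ remains admissible when one suitably chosen non-idle player is made idle.

Battery and capacity constraints have this property. Let $V^i(x)$ be the payoff from state $x$ when everybody idles forever, and put

$$A^i(x,u)=\pi^i(x,u)+\beta V^i(f(x,u))-V^i(x).$$

Then $A^i(x,0)=0$, and telescoping gives

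$$J^i(\mathbf u)=V^i(x_0)+\sum_{t\ge0}\beta^tA^i(x_t,u_t). \tag{2}$$

For each admissible $(x,u)$, fix a chain $0=u_{(0)},\dots,u_{(m)}=u$ in $D(x)$, with $m\le Q$, whose $k$th step changes only the action of a player $i_k$. Define the bounded function

$$\Pi(x,u)=\sum_{k=1}^m\Big(A^{i_k}(x,u_{(k)})-A^{i_k}(x,u_{(k-1)})\Big). \tag{3}$$

Call $(x,y)$ an *$i$-pair* if $x$ and $y$ are reached from $x_0$ by admissible action sequences of equal length that differ only in the actions of $i$.

**Theorem 1.** If the players can yield, the following are equivalent.

1. The game is a DPG.
2. The reward (3) defines an equivalent MOCP on the original state.
3. For every player $i$, every $i$-pair $(x,y)$, and all $u\in D(x)$, $v\in D(y)$ with $u^{-i}=v^{-i}$,

$$A^i(x,u)-\Pi(x,u)=A^i(y,v)-\Pi(y,v). \tag{4}$$

Condition (4) says that each utility is the sum of a common term, a telescoping term, and a term that its owner cannot influence. It is a necessary and sufficient counterpart of the separable form in [1, Lemma 3]. For finite games in which the players can yield, Lemma 2.1 therefore recognizes DPG in polynomial time.

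*Proof.* Along a move of player $i$, the two states at each time form an $i$-pair. Hence (2) and (4) give statement 2, which implies statement 1.

Now let $P$ be a potential, and let sequences $p,p'$ of length $t$ produce the $i$-pair $(x,y)$. Write $pu$ for the feasible profile that follows $p$, plays $u$, and then idles. By (2), for every player $j$,

$$J^j(pu)-J^j(p0)=\beta^tA^j(x,u).$$

Consecutive profiles $pu_{(k)}$ are joined by moves, so $P(pu)-P(p0)=\beta^t\Pi(x,u)$. Thus $\Theta=J^i-P$ satisfies

$$\Theta(pu)-\Theta(p0)=\beta^t\big(A^i(x,u)-\Pi(x,u)\big),$$

and likewise for $p',y,v$. Moves of $i$ do not change $\Theta$. Hence $\Theta(pu)=\Theta(p'v)$ and $\Theta(p0)=\Theta(p'0)$, which gives (4). ∎

Theorem 1 covers an unconstrained game, and also such a game under a collision constraint, provided both players have an alternative action to serve as idle. It covers private finite-state constraints as well. Delete the dead ends of each automaton, and let its owner rename one admissible action as $0$ in each automaton state. This renaming acts on each player's plans separately, so it preserves moves. We show next that the two kinds of constraint cannot be combined.

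## V. Finite-State Constraints: Undecidability

### A. Games played along the orbits of a map

Fix an unconstrained game $\mathcal G$ that is not a DPG. By Lemma 1.2, some rectangle has sum $\kappa\ne0$. Call its movers 1 and 2, and let $\rho^i_0,\rho^i_1$ be the two plans of mover $i$. Write $[s,s']$ for the profile of the rectangle that uses $\rho^1_s$ and $\rho^2_{s'}$. After exchanging the labels of player 2 if necessary, the cycle

$$[0,0]\to[0,1]\to[1,1]\to[1,0]\to[0,0] \tag{5}$$

has sum $\kappa>0$.

Choose $\ell$ so large that $\rho^i_0$ and $\rho^i_1$ differ before time $\ell$, and that profiles agreeing before $\ell$ have payoffs differing by less than $\kappa/16$. Each remaining player will follow its plan in (5) until time $\ell$ and play a constant action afterwards.

Let $\Omega$ be a set with a *phase* $\sigma:\Omega\to\{0,1\}$. Let $T$ be a partial map of $\Omega$ to itself that always changes the phase. For $i=1,2$, let $e^i$ be an injection of $\Omega$ into the plans of $i$ such that $e^i(w)$ agrees with $\rho^i_{\sigma(w)}$ before time $\ell$. Write $\langle w,w'\rangle$ for the profile that uses $e^1(w)$ and $e^2(w')$, and set

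$$\mathcal F_T=\{\langle w,w'\rangle:\ w'=w\ \text{ or }\ w'=Tw\}.$$

When $Tw$ is defined, player 2 and then player 1 can move from $w$ to $Tw$. Their gains add up to

$$c(w)=J^2\langle w,Tw\rangle-J^2\langle w,w\rangle+J^1\langle Tw,Tw\rangle-J^1\langle w,Tw\rangle .$$

**Lemma 3.** Restrict $\mathcal G$ to $\mathcal F_T$.

1. If $T$ has a periodic point, there is no $(\kappa/8)$-potential.
2. Otherwise the equation $h(Tw)=h(w)+c(w)$ has a solution $h:\Omega\to\mathbb R$, and every solution gives a potential

$$P\langle w,w'\rangle=h(w)-J^2\langle w,w\rangle+J^2\langle w,w'\rangle . \tag{6}$$

*Proof.* A periodic orbit has even length $2n$. Following it gives a cycle of $4n$ moves, whose phases run $n$ times around (5). Each round involves eight payoff terms, so its sum exceeds $\kappa-8\kappa/16=\kappa/2$. Lemma 1.3 gives part 1.

Suppose that there is no periodic point. Each $w$ has at most one outgoing edge $w\to Tw$, so an undirected cycle of such edges would be a directed one. The edges therefore form a forest, and $h$ is obtained by fixing one value on each tree. For both $w'=w$ and $w'=Tw$, formula (6) can be rewritten as

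$$P\langle w,w'\rangle=h(w')-J^1\langle w',w'\rangle+J^1\langle w,w'\rangle .$$

Thus $P-J^2$ depends only on $w$, and $P-J^1$ depends only on $w'$. Moves of player 2 preserve $w$, moves of player 1 preserve $w'$, and the other players cannot change their plans. ∎

We also need the following result. All Turing machines in this lemma and the next theorem start on a blank tape.

**Lemma 4** (Kari [11]). From a Turing machine $M'$ one can compute a finite alphabet $\Sigma$ containing a symbol $\bot$, and a rule $\varphi:\Sigma^2\to\Sigma$ that returns $\bot$ whenever an argument is $\bot$, with the following property. Put $(\Phi a)_k=\varphi(a_k,a_{k+1})$ for $a\in\Sigma^{\mathbb N}$. Some $a$ has no $\bot$ in any iterate $\Phi^na$, $n\ge0$, if and only if $M'$ does not halt.

This is Kari's reduction of the halting problem to tiling with NW-deterministic tiles. The rule returns the tile determined by a left and an upper neighbor, or $\bot$ if there is none.

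If $M'$ halts, there is an $n$ such that

$$(\Phi^na)_0=\bot\qquad\text{for all }a. \tag{7}$$

Indeed, the sets $\{a:(\Phi^na)_0\ne\bot\}$ are compact and decreasing. Their intersection is empty, because every $\bot$ spreads to position 0.

### B. The dichotomy

**Theorem 2.** Let $\mathcal G$ be an unconstrained game with bounded utilities.

1. If $\mathcal G$ is a DPG, one reward $\Pi(x,u)$ gives an equivalent MOCP under every constraint.
2. Otherwise there are $\alpha>0$, a finite set of joint actions, and a computable map $M\mapsto\mathcal C_M$ from Turing machines to finite-state constraints over these actions, such that:
   - if $M$ accepts, $\mathcal G|\mathcal C_M$ has an equivalent finite-memory MOCP;
   - if $M$ rejects, $\mathcal G|\mathcal C_M$ has no $\alpha$-potential.

   No algorithm distinguishes the constraints with the first property from those with the second while halting on all inputs. Each $\mathcal C_M$ consists of private finite-state constraints and one collision constraint.

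Part 2 shows that every property implied by a finite-memory MOCP, and implying an $\alpha$-potential, is undecidable. In particular, every decidable sufficient condition for being a DPG misses some games that reduce to a finite-memory control problem.

*Proof.* Part 1 follows from Theorem 1, since a potential remains one when profiles are removed.

We prove part 2 with $\alpha=\kappa/8$, in five steps. We define a map $T$ and realize $\mathcal F_T$ by constraints of the stated form. We then treat rejection and acceptance, and finally deduce undecidability.

First, normalize $M$ so that it has one one-sided tape, rejects only with its head on cell 0, and repeats an accepting configuration forever. Configurations are sequences over a finite alphabet $\Delta$, whose symbols record the tape and, at the head, the machine state. One step is a map $S$ in which $(Sm)_k$ depends only on $m_{k-1},m_k,m_{k+1}$. Negative positions hold a boundary symbol. Extend this local rule arbitrarily to all of $\Delta^{\mathbb N}$, and let $m^\circ$ be the initial configuration.

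Apply Lemma 4 to a machine that halts exactly when $M$ accepts. Let $\Omega$ consist of all $w=(\sigma,a,b,m)$ with $\sigma\in\{0,1\}$, $a,b\in\Sigma^{\mathbb N}$ and $m\in\Delta^{\mathbb N}$. Write $w_k=(a_k,b_k,m_k)\in\Gamma=\Sigma^2\times\Delta$. Leave $Tw$ undefined if $a_0=\bot$. Otherwise put

$$Tw=\begin{cases}(1-\sigma,\ b,\ b,\ m^\circ)&\text{if $m_0$ shows the rejecting state (a reset)},\\ (1-\sigma,\ \Phi a,\ b,\ Sm)&\text{otherwise (an ordinary step)}.\end{cases}$$

In both cases $(Tw)_k=\tau(w_0,w_{k-1},w_k,w_{k+1})$ for a finite table $\tau$ computed from $M$.

Second, call $(\sigma,w_0,w_{k-2},w_{k-1},w_k)$ the *$k$th view* of $w$. We have $w'\in\{w,Tw\}$ if and only if the following hold for every $k\ge0$:

- if $\sigma'=\sigma$, then $w'_k=w_k$;
- if $\sigma'\neq\sigma$, then $a_0\ne\bot$ and, when $k\ge1$, $w'_{k-1}=\tau(w_0,w_{k-2},w_{k-1},w_k)$.

These conditions depend only on the two $k$th views, because the boundary symbol identifies $k=0$. Call a pair of views *bad* if it violates them.

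Each of players 1 and 2 has at least two actions. Name two of them 0 and 1. The plan $e^i(w)$ follows $\rho^i_\sigma$ before time $\ell$ and then consists of frames of a common length $L$. Frame $k$ has three parts:

- In the first $|\Gamma|$ periods, player 1 plays 1 exactly in the period indexed by its $k$th symbol.
- In the next $|\Gamma|$ periods, player 2 does the same for its own symbol.
- The last part has one period for each bad pair $(\lambda^1,\lambda^2)$. In that period, player $i$ plays 1 exactly when its own $k$th view is $\lambda^i$.

All remaining actions of these two players in the frame are 0. The maps $e^i$ are injective. The range of $e^i$ is a private finite-state constraint, since the automaton needs only a bounded clock and the current view. The fixed plans of the other players are private finite-state constraints too.

Add the collision constraint $u^1_t+u^2_t\le1$ for $t\ge\ell$. It fails exactly when some pair of views is bad. The resulting constraint $\mathcal C_M$ therefore has feasible set $\mathcal F_T$.

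Third, suppose that $M$ rejects after $s$ steps. Lemma 4 gives a sequence $a$ whose iterates never contain $\bot$. Starting from $w=(0,a,a,m^\circ)$, the map $T$ makes $s$ ordinary steps and then a reset, which restores the three sequences. Hence $T^{2(s+1)}w=w$, and Lemma 3.1 excludes an $\alpha$-potential.

Fourth, suppose that $M$ accepts. After a reset, the sequence $m$ follows the true run of $M$, so it never causes another reset. By (7), an orbit cannot continue after $n$ consecutive ordinary steps. Thus the number $\nu(w)$ of times that $T$ can be applied to $w$ is at most $N=2n+1$, uniformly in $w$. The function

$$h(w)=-\sum_{k=0}^{\nu(w)-1}c(T^kw)$$

solves the equation of Lemma 3.2. The potential (6) is then the actual payoff $J^2$ plus a signed sum of boundedly many payoffs of profiles

$$\langle T^kw,T^kw\rangle,\qquad\langle T^kw,T^{k+1}w\rangle . \tag{8}$$

The number $\nu(w)$ depends only on $w_0,\dots,w_N$. The symbol $(T^kw)_j$ depends only on these symbols and on $w_{j-N},\dots,w_{j+N}$. A finite automaton that reads the actions of player 1 can therefore generate all the profiles (8) with the fixed delay $d=\ell+(N+1)L$.

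Let the automaton feed each profile to a separate copy of $f$, started from $x_0$ at time $d$. Let $\Pi$ be the actual utility $\pi^2$ plus the corresponding signed utilities of the copies, multiplied by $\beta^{-d}$. This reward is bounded and its discounted sum is (6). We have obtained an equivalent finite-memory MOCP.

Fifth, we recall a standard consequence of the recursion theorem [17]. Let $R$ be an r.e. set of machines that contains every accepting machine and no rejecting one. Given a machine $E$, construct a machine $M_E$ that runs $E$ while enumerating $R$. It accepts if $E$ halts first, and rejects if its own description appears in $R$ first. The second event is impossible, since $R$ contains no rejecting machine. Hence $M_E\in R$ exactly when $E$ halts, so $R$ is $\Sigma^0_1$-complete. The same holds with acceptance and rejection exchanged. An algorithm as in the statement would give a decidable set $R$, which is a contradiction. ∎

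If $\mathcal G$ has a rectangle that is an improvement cycle, as matching pennies does, take it as (5) and enlarge $\ell$ so that its four gains remain positive. The cycle obtained when $M$ rejects is then an improvement cycle. For such games, the existence of a weighted, ordinal or generalized ordinal potential [2] is undecidable as well, since each of these excludes improvement cycles.

### C. Exact complexity, memory and finite horizon

**Corollary 1.** Fix a finite unconstrained game $\mathcal G$ that is not a DPG, and let a finite-state constraint $\mathcal C$ be the input.

1. Deciding whether $\mathcal G|\mathcal C$ is a DPG is $\Pi^0_1$-complete.
2. Deciding whether it has an equivalent finite-memory MOCP is $\Sigma^0_1$-complete.
3. Among the inputs that have such an MOCP, its least number of states is not bounded by any computable function of the size of $\mathcal C$.

*Proof.* Lemma 2 gives membership in both classes. Apply the fifth step above to the machines for which $\mathcal G|\mathcal C_M$ is not a DPG, and to those for which it has a finite-memory MOCP. This gives hardness. A computable bound would decide the second problem, by trying all memories up to that size with Lemma 2.1. ∎

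Truncating the horizon, as is done numerically in [1], restores decidability but leaves the problem hard.

**Proposition 1.** Fix $\mathcal G$ as in Corollary 1. For finite-state constraints that force one constant joint action from a time $H$ on, with $H$ given in unary, deciding whether $\mathcal G|\mathcal C$ is a DPG is PSPACE-complete.

*Proof.* Profiles have descriptions of polynomial length, and payoffs have a common denominator of polynomial length. If some cycle has nonzero sum, so does a simple cycle. Such a cycle can be guessed one move at a time, storing its first and current profiles, a counter and the running sum. Savitch's theorem [17] gives membership.

For hardness, fix a deterministic machine that decides a PSPACE-complete language within its $n$ input cells and rejects only on cell 0. Such a machine exists by padding. Let $w$ consist of a phase, a word in $\Delta^n$, and an $n$-digit counter in base $|\Delta|$.

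If cell 0 shows the rejecting state, let $T$ restore the initial configuration and set the counter to zero. Otherwise let it perform one machine step and increment the counter, with $T$ undefined on overflow. Accepting configurations are repeated, and the phase changes at every step.

A periodic orbit must contain a reset, and a rejecting run has fewer than $|\Delta|^n$ steps. Thus $T$ has a periodic point exactly when the input is rejected. Encode $w$ by the phase prefix and $n$ frames, each listing one cell and one digit, least significant first. Use constant actions afterwards. An automaton with $O(n)$ states recognizes $\mathcal F_T$, and Lemma 3 completes the reduction. ∎

## VI. Every Finite Game as a DPG: Potentials Without Control Problems

We begin with an example that has three states. Two players have actions $\{0,1\}$. At time 0 they play matching pennies for one unit, with player 1 winning on a match. All later utilities are zero. For $t\ge1$ the constraint is

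$$u^1_t\ne u^2_t\quad\Longleftrightarrow\quad(u^1_{t-1},u^2_{t-1})=(1,0).$$

Read the two plans as 2-adic integers $w,w'\in\mathbb Z_2$. The constraint says that $w'\in\{w,w+1\}$. Each component of the graph of moves is a two-sided infinite path, so the game is a DPG by Lemma 1.1. Yet at every profile the losing player can add 1 to its plan and gain 2. There is no $\varepsilon$-NE for any $\varepsilon<2$.

We now show that every finite game can be treated in a similar way.

**Definition 5.** A *faithful extension* of $\mathcal G$ adds a message to each player's action and imposes further constraints, leaving the original dynamics and utilities unchanged. We require that:

- erasing the messages maps its feasible set onto $\mathcal F$;
- for every feasible extended profile, every move of a player from its image lifts to a move of the same player from that profile.

An extended profile is thus an $\varepsilon$-NE exactly when its image is one.

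The messages will keep an account of the players' gains. This requires exact arithmetic with finitely many states. Write $\beta=p/q$ with integers $0<p<q$. Consider pairs $(\xi,\eta)$ of bounded integer sequences, under termwise addition. Call a pair a *numeral* if $\xi_t\in\{0,1\}$ and $\eta_t\in\{0,\dots,q-1\}$ for all $t$. Call it *null* if there are an integer $n$ and a bounded integer sequence $r$ such that

$$\sum_t\xi_t2^t=n\ \text{ in }\mathbb Z_2,\qquad \eta_0+n=pr_0,\qquad \eta_t=pr_t-qr_{t-1}\quad(t\ge1). \tag{9}$$

The null pairs form a subgroup. Since $p=q\beta$, telescoping shows that a null pair satisfies $\sum_t\eta_t\beta^t=-n$.

**Lemma 5.**

1. Every pair is congruent to a numeral modulo the null pairs.
2. For each positive integer $K$, the null pairs with entries in $[-K,K]$ are exactly the sequences that a certain finite automaton can read forever. The automaton is computable from $p,q,K$.

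*Proof.* For part 1, let $|\eta_t|\le K$. Fix $N$, put $r_N=0$, and define backwards for $1\le t\le N$

$$r_{t-1}=\left\lceil\frac{pr_t-\eta_t}{q}\right\rceil,\qquad \eta'_t=qr_{t-1}-pr_t+\eta_t\in\{0,\dots,q-1\}.$$

Induction gives $|r_t|\le K+q$. A diagonal argument as $N\to\infty$ yields infinite sequences with the same bounds and with $\eta_t-\eta'_t=pr_t-qr_{t-1}$ for all $t\ge1$. Put $\eta'_0=0$ and $n=pr_0-\eta_0$. Let $\xi'$ be the binary digits of the 2-adic integer $\sum_t\xi_t2^t-n$. Then $(\xi',\eta')$ is a numeral and $(\xi-\xi',\eta-\eta')$ is null.

For part 2, a null pair has $|n|\le K/(1-\beta)\le qK$. Also, (9) gives $q\sup|r_t|\le p\sup|r_t|+K$, so $|r_t|\le K$. For a fixed $n$, equations (9) determine $r_t$ recursively, and an automaton can check that it is an integer in $[-K,K]$.

The 2-adic equation holds exactly when all the carries $c_0=-n$, $c_{t+1}=(c_t+\xi_t)/2$ are integers. These carries stay in $[-qK,qK]$. Run the checks for the finitely many values of $n$ in parallel, and stop when all have failed. ∎

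**Theorem 3.** From every finite game $\mathcal G$ one can compute a finite faithful extension $\mathcal G'$ that is a DPG. If $\mathcal G$ is not a DPG, then $\mathcal G'$ has no potential that is Borel in the product topology, and no equivalent MOCP on any state space.

Consequently, a method for finding the equilibria of all finite constrained DPG would find those of all finite games. This does not conflict with [1], where a stage potential is assumed. It shows that this assumption does not follow from the strategic definition.

*Proof.* We construct the extension, check that it is faithful, and then study its potentials.

First, scale the utilities by a common factor so that they are integers. For each $j\ne i$, player $i$ announces a numeral $\theta^{ij}$, one entry per period. Let $\boldsymbol\pi^j(\mathbf u)=(\pi^j(x_t,u_t))_t$, and define the pair

$$\Lambda^j=\big(0,\boldsymbol\pi^j(\mathbf u)\big)+\sum_{i\ne j}\theta^{ij}.$$

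The new constraint is that $\Lambda^j-\Lambda^1$ be null for every $j$. Its entries are uniformly bounded, and entry $t$ depends only on the state, actions and messages at time $t$. By Lemma 5.2, this defines a finite game $\mathcal G'$.

Second, every $\mathbf u\in\mathcal F$ extends. By Lemma 5.1, one numeral in each $\Lambda^j$ can be chosen to make $\Lambda^j$ null.

Now let $\mathbf u\to\mathbf v$ be a move of player $i$, and put $\delta^j=(0,\boldsymbol\pi^j(\mathbf v)-\boldsymbol\pi^j(\mathbf u))$. Starting from any feasible extension of $\mathbf u$, let player $i$ replace each $\theta^{ij}$ by a numeral congruent to $\theta^{ij}+\delta^i-\delta^j$. Every $\Lambda^j$ then changes by $\delta^i$ modulo null pairs. The new profile is feasible, so the extension is faithful.

Third, consider the dyadic solenoid

$$\mathbb S=(\mathbb Z_2\times\mathbb R)\big/\{(n,-n):n\in\mathbb Z\}.$$

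The map $\iota:\mathbb R\to\mathbb S$ that sends $s$ to the class of $(0,s)$ is injective, because $\mathbb Z$ embeds in $\mathbb Z_2$. Give a pair $(\xi,\eta)$ the value

$$\Big(\sum_t\xi_t2^t,\ \sum_t\eta_t\beta^t\Big)\in\mathbb S .$$

This assignment is additive and vanishes on null pairs. At a feasible profile, all the $\Lambda^j$ therefore have the same value $\widehat P$.

The pair $\Lambda^i$ contains no message of player $i$. Hence any move of $i$ with gain $s$ changes $\widehat P$ by $\iota(s)$. Since $\iota$ is injective, every cycle has sum zero. By Lemma 1.1, $\mathcal G'$ is a DPG.

Finally, suppose that $\mathcal G$ has a cycle with sum $\kappa\ne0$, starting at $\mathbf u$. Let $Z$ be the compact set of feasible extensions of $\mathbf u$. Write $z\rightsquigarrow z'$ if some lift of the cycle, with the same movers, leads from $z$ to $z'$. This relation is closed, being the projection of a compact set of lifts. By faithfulness, every $z$ has a successor.

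The sequences $z_0\rightsquigarrow z_1\rightsquigarrow\cdots$ thus form a nonempty compact metric space, which the shift maps continuously into itself. By the Krylov–Bogolyubov theorem [18], it carries a shift-invariant probability measure. For a Borel potential $P$, the real random variables $P(z_0)$ and $P(z_1)=P(z_0)+\kappa$ would have the same distribution, which is impossible.

The objective of an equivalent MOCP is a uniform limit of functions of finitely many actions. It would be a continuous potential, so no such MOCP exists. ∎

## VII. Power Control over an Interference Channel: Both Sides of the Dichotomy

Consider two users with powers $u^i\in[0,1]$, cross gains $a,b\ge0$, and stage utilities

$$R^1(u)=\log\Big(1+\frac{u^1}{1+au^2}\Big),\qquad R^2(u)=\log\Big(1+\frac{u^2}{1+bu^1}\Big).$$

The mixed second derivatives are $-a/(1+u^1+au^2)^2$ and $-b/(1+bu^1+u^2)^2$. They coincide everywhere only if $a=b=0$ or $a=b=1$. The second case is the multiple access channel of [1, Sec. VII] with unit gains. In these two cases the stage game has a potential, whose discounted sum serves under every constraint. In all other cases some rectangle within a single period has nonzero sum.

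Suppose first that the constraints allow either user, or both, to switch off in any period. Then $V^i=0$ and $A^i=R^i$. Switching user 2 off first in (3) gives

$$\Pi(u)=R^1(u^1,0)+R^2(u).$$

Condition (4) is automatic for user 2. For user 1, comparing $u$ with $(0,u^2)$ shows that it is equivalent to

$$R^1(u^1,0)-R^1(u)=R^2(0,u^2)-R^2(u)$$

for every power pair admissible at a reachable state. The game is therefore a DPG exactly when interference costs both users the same rate at each such pair.

Suppose instead that each user follows a finite-state protocol that can oblige it to transmit, and that there is one collision constraint. For every $(a,b)$ other than $(0,0)$ and $(1,1)$, and every discount factor, Theorem 2 shows that no algorithm can decide from the protocols whether the game is a DPG.

## VIII. Conclusions

For deterministic open-loop games with bounded utilities, having a potential and having an equivalent control problem are the same property when the players can yield. An explicit stagewise identity then characterizes both.

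Under general finite-state constraints the two properties separate. For finite games, the existence of an MOCP on the original state is decidable in polynomial time, while the existence of one with finite memory is $\Sigma^0_1$-complete and that of a potential is $\Pi^0_1$-complete. Moreover, every finite game has the equilibrium outcomes of a finite constrained DPG.

The negative results use nonconvex constraints. They do not settle convex constraints under which the players cannot yield, and we have not considered closed-loop strategies.
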